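# A sharp angle condition for projection methods for monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 65H10, 65K05, 90C30

**Keywords:** Nonlinear equations; Projection method; Sufficient descent; Zoutendijk condition; Global convergence

## Abstract

Conjugate gradient projection methods for $F(x)=0$, $x\in\Omega$, are usually designed to generate sufficient descent directions. We determine how fast the angle $\theta_k$ between such a direction and $-F(x_k)$ may approach a right angle, under either of two standard backtracking rules. Consider any solvable Lipschitz monotone problem in dimension $n\ge2$ in which not every feasible point is a solution. We prove that there is an exponent $p\in\{2,4\}$ such that a bound $\cos\theta_k\ge c\gamma_k$, with arbitrary $c>0$, guarantees convergence to a solution if and only if $\sum\gamma_k^p=\infty$. The exponent is 2 if every trajectory of the projected flow of $-F$ approaches the solution set, and 4 otherwise. If monotonicity is required only relative to the solutions, then $\sum\cos^4\theta_k=\infty$ still gives convergence, but the dichotomy is lost. For every $p\in(2,4)$ we construct a planar problem of this kind on which $\cos\theta_k\ge c(k+1)^{-a}$ guarantees convergence exactly when $a<1/p$.

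## 1. Introduction

We consider the problem

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $\Omega$ is closed and convex. Many methods for (1.1) follow the scheme of Solodov and Svaiter [1]. A line search along a direction $d_k$ produces a hyperplane separating $x_k$ from the solutions, and $x_k$ is projected onto that hyperplane. Zhang and Zhou [2] used this scheme with a spectral gradient direction. Wang et al. [3] included convex constraints. Li and Li [4] used conjugate gradient (CG) directions and a line search that involves the residual norm at the trial point. Zheng, Yang and Liang [5] combined that line search with a three-term CG direction, and assumed monotonicity only relative to the solutions.

The convergence proof in [5, Theorem 3.1] uses a single property of the direction, the sufficient descent condition

$$F(x_k)^Td_k\le-\Gamma\|F(x_k)\|^2,\qquad \Gamma>0. \tag{1.2}$$

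Its last step passes from $\|F(x_k)\|^2/\|d_k\|\to0$ to $\liminf\|F(x_k)\|=0$. This needs an upper bound on $\|d_k\|$, which is not given there. A similar step appears in [6, Theorem 3]. For the direction of [5] the bound is easy to supply (Lemma 2.2), so that theorem is true. But the argument raises a question: *what exactly must be added to (1.2) to make the projection scheme converge?*

The general frameworks known to us keep the directions uniformly under control. Ou and Li [7] gave a unified analysis for several line searches. In the version used by Jin et al. [8], the direction satisfies (1.2) and $\|d_k\|\le C\|F(x_k)\|$. Kimiaei et al. [9] modify and rescale the direction so that its angle $\theta_k$ with $-F(x_k)$ is uniformly acute. In smooth minimization much less is needed. By Zoutendijk's theorem [10], $\sum\cos^2\theta_k=\infty$ is enough under a Wolfe line search, and Al-Baali's analysis of the Fletcher–Reeves method [11] rests on this.

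In this paper we find the corresponding condition for projection methods. For a solvable problem with Lipschitz $F$, we prove the following.

1. Under the weak monotonicity assumption of [5], the iterates converge to a solution if $\sum\cos^4\theta_k=\infty$. If all trajectories of the projected flow approach the solution set, $\sum\cos^2\theta_k=\infty$ is enough (Theorem 3.1).
2. If $F$ is monotone, $n\ge2$, and some feasible point is not a solution, then one of these two conditions is best possible *for that particular problem*. The flow decides which one, and nothing in between occurs (Theorem 3.2). This is the main result.
3. Under the assumption of [5] alone, every number in $(2,4)$ occurs as the critical exponent for power-law angle bounds (Theorem 4.1).

The closest earlier result that we know concerns the proximal point method. Brézis and Lions [12] proved its weak convergence when the squares of the step-sizes have infinite sum, and showed that an infinite sum of the step-sizes suffices for subdifferentials. A related condition on products of step-sizes is used for extragradient methods in [13]. Comparing a discrete scheme with a flow is also a standard technique [14,15]. Our main addition is the converse for each individual problem. It rests on showing that sufficient descent directions can steer the backtracking method along any trajectory of a monotone flow that stays away from the solutions.

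Section 2 states the algorithm, and Section 3 proves the angle conditions and their sharpness. Section 4 analyzes three examples, and Section 5 concludes. We use the Euclidean norm and inner product and write $F_k=F(x_k)$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

## 2. Algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. We use the inequality

$$\|P_\Omega(x)-y\|\le\|x-y\|,\qquad x\in\mathbb R^n,\ y\in\Omega. \tag{2.1}$$

The following scheme is that of [5] with the direction left free.

**Algorithm 2.1**

**Step 1.** Choose $x_0\in\Omega$, $\rho\in(0,1)$, $\beta,\sigma,\Gamma>0$ and $\nu\in\{0,1\}$. Set $k:=0$.

**Step 2.** If $F_k=0$, stop.

**Step 3.** Choose any $d_k$ satisfying (1.2).

**Step 4.** Let $\alpha_k$ be the largest $\alpha\in\{\beta\rho^i:i=0,1,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies $F(z)\ne0$ and

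$$-F(z)^Td_k\ge\sigma\alpha\|F(z)\|^\nu\|d_k\|^2. \tag{2.2}$$

Set $z_k=x_k+\alpha_kd_k$.

**Step 5.** Set

$$x_{k+1}=P_\Omega\big(x_k-\tau_kF(z_k)\big),\qquad \tau_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

**Step 6.** Increase $k$ by one and return to Step 2.

The choice $\nu=1$ gives the line search of [4,5], and $\nu=0$ gives that of [2]. The requirement $F(z)\ne0$ makes $\tau_k$ well defined. From now on $\rho,\beta,\sigma,\nu$ are fixed. We put

$$\cos\theta_k=\frac{-F_k^Td_k}{\|F_k\|\,\|d_k\|},\qquad r_k=\|z_k-x_k\|,\qquad h_k=\tau_k\|F(z_k)\|.$$

**Definition 2.1.** A run of Algorithm 2.1 *succeeds* if it stops or converges to a solution of (1.1). Otherwise it *fails*. A sequence $\{\gamma_k\}\subset(0,1]$ is *sufficient* for (1.1) if every run with $\inf_k\cos\theta_k/\gamma_k>0$ succeeds, whatever its starting point.

**Lemma 2.1.** *Step 4 terminates, and*

$$\|x_{k+1}-x_k\|\le h_k\le r_k,\qquad h_k\ge\sigma r_k^2\|F(z_k)\|^{\nu-1}>0. \tag{2.3}$$

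**Proof.** As $\alpha\to0$, the left side of (2.2) tends to $-F_k^Td_k>0$ and the right side tends to zero. Hence Step 4 terminates. Since $h_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|$, the three inequalities follow from (2.1), the Cauchy–Schwarz inequality and (2.2), respectively. ∎

We will apply the general results to two CG directions, both starting from $d_0=-F_0$. The direction of [5] is

$$d_k=-\sigma_1F_k+\frac{F_k^Tw-2c_k\|w\|^2}{w^Td_{k-1}}\,d_{k-1}+\sigma_2c_kw,\qquad c_k=\frac{F_k^Td_{k-1}}{w^Td_{k-1}}, \tag{2.4}$$

where

$$w=y+\Big(1+\max\Big\{0,-\frac{y^Td_{k-1}}{\|d_{k-1}\|^2}\Big\}\Big)d_{k-1},\qquad y=F_k-F_{k-1}.$$

We assume $0<\sigma_1\le1$, $\sigma_2>0$ and $8\sigma_1^2>(1+\sigma_2)^2$. Then (1.2) holds by [5, Lemma 2.1]. The second direction is

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),\qquad|\beta_k|\le\frac{\|F_k\|^2}{\|F_{k-1}\|^2}. \tag{2.5}$$

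It includes the modified Fletcher–Reeves direction of [16] and satisfies $F_k^Td_k=-\|F_k\|^2$.

**Lemma 2.2.** *(i) If $F$ is Lipschitz continuous with constant $L$, then (2.4) gives $\inf_k\cos\theta_k>0$.*

*(ii) If $0<m\le\|F_k\|\le M$ for all $k$, then (2.5) gives $\cos^2\theta_k\ge m^2/(M^2(k+1))$.*

**Proof.** (i) By (2.3), $\|y\|\le Lr_{k-1}\le L\beta\|d_{k-1}\|$. Thus $\|w\|\le B\|d_{k-1}\|$ with $B=1+2L\beta$. Also $w^Td_{k-1}\ge\|d_{k-1}\|^2$. Substituting in (2.4) gives

$$\|d_k\|\le\big(\sigma_1+(1+\sigma_2)B+2B^2\big)\|F_k\|.$$

The claim follows because $\cos\theta_k\ge\Gamma\|F_k\|/\|d_k\|$.

(ii) This is the usual Fletcher–Reeves estimate. The two terms in (2.5) are orthogonal, so

$$\frac{\|d_k\|^2}{\|F_k\|^4}\le\frac1{\|F_k\|^2}+\frac{\|d_{k-1}\|^2}{\|F_{k-1}\|^4}\le\dots\le\frac{k+1}{m^2}.$$

Now use $\cos\theta_k=\|F_k\|/\|d_k\|$. ∎

## 3. Convergence analysis

We work under the three assumptions of [5].

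**Assumption 3.1.** The set $S=\{x\in\Omega:F(x)=0\}$ is nonempty.

**Assumption 3.2.** $F$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

**Assumption 3.3.** $\langle F(y),y-x^*\rangle\ge0$ for all $x^*\in S$ and $y\in\mathbb R^n$.

Assumption 3.3 holds if $F$ is *monotone*, that is, if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

A *trajectory* of the projected flow is a locally Lipschitz curve $\varphi:[0,\infty)\to\Omega$ such that, for almost every $t$,

$$\langle\varphi'(t)+F(\varphi(t)),\,x-\varphi(t)\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{3.1}$$

For $\Omega=\mathbb R^n$ this means $\varphi'=-F(\varphi)$. Under Assumption 3.2, exactly one trajectory starts at each point of $\Omega$. This is the existence and uniqueness theorem for Lipschitz perturbations of a maximal monotone operator [17, Chapter III], applied to the normal cone of $\Omega$.

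Taking $x=\varphi(t\pm s)$ in (3.1) and letting $s\downarrow0$ gives $\langle\varphi'+F(\varphi),\varphi'\rangle=0$. Hence $\|\varphi'\|\le\|F(\varphi)\|$ almost everywhere. Taking $x=x^*\in S$ gives

$$\frac12\frac{d}{dt}\|\varphi-x^*\|^2\le-\langle F(\varphi),\varphi-x^*\rangle\le0. \tag{3.2}$$

So trajectories are bounded, and $\operatorname{dist}(\varphi(t),S)$ is nonincreasing.

**Definition 3.1.** Problem (1.1) is *damped* if $\operatorname{dist}(\varphi(t),S)\to0$ for every trajectory. Otherwise it is *undamped*.

**Lemma 3.1.** *Let Assumptions 3.1–3.3 hold. For every run and every $x^*\in S$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2-2\tau_k\langle F(z_k),z_k-x^*\rangle, \tag{3.3}$$

*with equality if $\Omega=\mathbb R^n$. If the run fails, then $\{x_k\}$ lies in a compact subset of $\Omega\setminus S$, both $r_k$ and $\tau_k$ tend to zero, and for large $k$*

$$r_k\ge c\cos\theta_k,\qquad h_k\ge cr_k^2,\qquad\tau_k\ge cr_k^2. \tag{3.4}$$

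**Proof.** To obtain (3.3), expand $\|x_k-\tau_kF(z_k)-x^*\|^2$, and use (2.1) and $\langle F(z_k),x_k-z_k\rangle=\tau_k\|F(z_k)\|^2$. It follows that $\|x_k-x^*\|$ is nonincreasing for every $x^*\in S$, and that $\sum h_k^2<\infty$. In particular, a run with a cluster point in $S$ converges to that point.

Let the run fail. Then the closure of $\{x_k\}$ is a compact subset of $\Omega\setminus S$, so $0<m\le\|F_k\|\le M$ for some $m,M$. By (2.3),

$$h_k\ge\frac{\sigma r_k^2}{1+M+Lr_k}.$$

Since $h_k\to0$, we get $r_k\to0$. Thus $m/2\le\|F(z_k)\|\le2M$ for large $k$. This gives $\tau_k\to0$ and the last two bounds in (3.4).

By (1.2), $\|d_k\|\ge\Gamma m$, so $\alpha_k\to0$. For large $k$ the point $z'=x_k+\rho^{-1}\alpha_kd_k$ was therefore rejected, and $0<\|F(z')\|\le2M$. Hence

$$m\cos\theta_k\le\frac{-F_k^Td_k}{\|d_k\|}\le\frac{-F(z')^Td_k}{\|d_k\|}+\frac{Lr_k}{\rho}\le\big(\sigma(2M)^\nu+L\big)\frac{r_k}\rho.\qquad∎$$

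The next lemma compares one projected step with the flow.

**Lemma 3.2.** *Let Assumption 3.2 hold, and let $\varphi$ be a trajectory with $\|F(\varphi(\cdot))\|\le B$. Let $x\in\Omega$, $\|v\|\le B$, $t\ge0$, $\tau>0$ and $e=x-\varphi(t)$. Then*

$$\|P_\Omega(x-\tau v)-\varphi(t+\tau)\|^2\le\|e\|^2-2\tau\langle v-F(\varphi(t)),e\rangle+(8B^2+2LB\|e\|)\tau^2. \tag{3.5}$$

**Proof.** Put $\Delta=\varphi(t+\tau)-\varphi(t)$, so that $\|\Delta\|\le B\tau$. By (2.1), the left side of (3.5) is at most

$$\|e-\tau v-\Delta\|^2\le\|e\|^2-2\tau\langle v,e\rangle-2\langle\Delta,e\rangle+4B^2\tau^2.$$

For almost every $s\in[t,t+\tau]$, (3.1) gives

$$\langle\varphi'(s)+F(\varphi(s)),e\rangle\ge\langle\varphi'(s)+F(\varphi(s)),\varphi(s)-\varphi(t)\rangle\ge-2B^2\tau.$$

Therefore $\langle\varphi'(s),e\rangle\ge-\langle F(\varphi(t)),e\rangle-(LB\|e\|+2B^2)\tau$. Integrating in $s$ bounds $\langle\Delta,e\rangle$ from below and yields (3.5). ∎

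**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. A run of Algorithm 2.1 succeeds in each of the following cases:*

*(i) $\sum\cos^4\theta_k=\infty$;*

*(ii) the problem is damped and $\sum\cos^2\theta_k=\infty$.*

**Proof.** Suppose that the run fails.

(i) By (3.4), $h_k\ge c\cos^2\theta_k$ for large $k$. This contradicts $\sum h_k^2<\infty$.

(ii) By (3.4), $\sum\tau_k=\infty$. Let $\delta=\inf_k\operatorname{dist}(x_k,S)>0$. Let $\bar x$ be a cluster point of $\{x_k\}$, and let $\varphi$ start at $\bar x$. Choose $T>0$ with $\operatorname{dist}(\varphi(T),S)\le\delta/2$.

Fix a large index $j$. For $k\ge j$ put $t_k=\sum_{i=j}^{k-1}\tau_i$ and $e_k=x_k-\varphi(t_k)$. The vectors $e_k$ are bounded independently of $j$ and $k$, and

$$\|F(z_k)-F(\varphi(t_k))\|\le L(\|e_k\|+r_k).$$

Lemma 3.2 with $v=F(z_k)$ gives

$$\|e_{k+1}\|^2\le(1+2L\tau_k)\|e_k\|^2+C\tau_k(r_k+\tau_k),$$

where $C$ does not depend on $j$. Let $l$ be the first index with $t_l\ge T$. For large $j$ we have $t_l\le T+1$, and so

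$$\|e_l\|^2\le\exp\big(2L(T+1)\big)\Big(\|x_j-\bar x\|^2+C(T+1)\sup_{k\ge j}(r_k+\tau_k)\Big).$$

We can choose $j$ so that the right side is less than $\delta^2/4$. Then $\operatorname{dist}(x_l,S)<\delta$, a contradiction. ∎

Combining Theorem 3.1 with Lemmas 2.2 and 3.1 gives the following. Its first statement completes the proof in [5].

**Corollary 3.1.** *Let Assumptions 3.1–3.3 hold. Every run with direction (2.4) succeeds. If the problem is damped, so does every run with direction (2.5).*

We turn to the converse. We first show, by a Minty-type argument, that a monotone map is almost affine where the monotonicity inequality is almost an equality.

**Lemma 3.3.** *Let $F$ be monotone and satisfy Assumption 3.2. Let $\bar v=\sum\lambda_iv_i$ be a finite convex combination. Then*

$$\Big\|F(\bar v)-\sum\lambda_iF(v_i)\Big\|^2\le4LG,\qquad G=\sum_{i<j}\lambda_i\lambda_j\langle F(v_i)-F(v_j),v_i-v_j\rangle.$$

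**Proof.** Put $\bar F=\sum\lambda_iF(v_i)$ and $\Delta=F(\bar v)-\bar F$. For every $y$,

$$0\le\sum\lambda_i\langle F(y)-F(v_i),y-v_i\rangle=\langle F(y)-\bar F,y-\bar v\rangle+G.$$

For $y=\bar v-\Delta/(2L)$, the last inner product is at most $-\|\Delta\|^2/(2L)+\|\Delta\|^2/(4L)=-\|\Delta\|^2/(4L)$. ∎

To construct a failing run we must force short steps. A nearly orthogonal direction does not do this automatically: for $\nu=1$, a distant trial point with small residual may pass the test (2.2). The next lemma shows that this cannot happen for both of two interlaced grids of trial points.

**Lemma 3.4.** *Let $F$ be monotone and satisfy Assumption 3.2, and let $0<m\le M$. There are $R_0\ge1$ and $C_0$ with the following property. Suppose that $m\le\|F(x)\|\le M$, that $u$ is a unit vector orthogonal to $F(x)$, and that $R\ge R_0$. Put $\bar d=-F(x)+Ru$. Then, for at least one of the directions $\bar d$ and $\rho^{-1/2}\bar d$, Steps 4 and 5 at $x$ produce a point $z=x+\xi\bar d$ and a number $\tau$ with*

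$$\xi\le C_0R^{-2},\qquad\tau\le C_0R^{-2},\qquad\|F(z)\|\le C_0.$$

**Proof.** By monotonicity, $-F(x+\xi\bar d)^T\bar d\le-F(x)^T\bar d\le M^2$ for $\xi>0$. For either direction, the accepted point $z=x+\xi\bar d$ therefore satisfies

$$\sigma\xi\|F(z)\|^\nu\|\bar d\|^2\le-F(z)^T\bar d\le\min\{M^2,\ \|F(z)\|\,\|\bar d\|\}. \tag{3.6}$$

Since $\|\bar d\|\ge R\ge1$, this gives $\xi\le\max\{1,M^2\}/(\sigma R)$ for both values of $\nu$.

Label the two accepted points $z'=x+\xi'\bar d$ and $z''=x+\xi''\bar d$ so that $\xi'\le\xi''$. The ratio $\lambda=\xi'/\xi''$ is an odd power of $\sqrt\rho$, so $\lambda\le\sqrt\rho$. We have $z'=(1-\lambda)x+\lambda z''$. Since $F(z'')^T\bar d<0$, we also have

$$\langle F(z'')-F(x),z''-x\rangle\le\xi''M^2.$$

Lemma 3.3 gives $\|F(z')-(1-\lambda)F(x)-\lambda F(z'')\|\le M\sqrt{L\xi''}$. Consequently

$$\|F(z')\|+\|F(z'')\|\ge(1-\sqrt\rho)m-M\sqrt{L\xi''}.$$

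As $\xi''=O(1/R)$, for $R_0$ large one of the two points satisfies $\|F(z)\|\ge m_0:=(1-\sqrt\rho)m/4$. For that point, (3.6) gives

$$\xi\le\frac{M^2}{\sigma m_0^\nu R^2},\qquad\tau=\frac{-\xi F(z)^T\bar d}{\|F(z)\|^2}\le\frac{M^2}{m_0^2}\,\xi.$$

Finally, $\|F(z)\|\le M+L\xi(M+R)$, which is bounded for $R\ge1$. ∎

**Theorem 3.2.** *Let $F$ be monotone, let Assumptions 3.1 and 3.2 hold, and suppose that $n\ge2$ and $S\ne\Omega$. Put $p=2$ if the problem is damped and $p=4$ if it is undamped. Then a sequence $\{\gamma_k\}\subset(0,1]$ is sufficient if and only if*

$$\sum_{k=0}^\infty\gamma_k^p=\infty.$$

**Proof.** The "if" part is Theorem 3.1. Suppose that $\sum\gamma_k^p<\infty$. In both cases this implies $\sum\gamma_k^4<\infty$.

We choose a trajectory $\varphi$, an interval $I$ and $\delta>0$ with $\operatorname{dist}(\varphi(t),S)\ge2\delta$ on $I$. If the problem is undamped, we can take $I=[0,\infty)$. If it is damped, we start $\varphi$ at any point of $\Omega\setminus S$ and take $I=[0,T]$ with $T>0$ small. The set

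$$K=\{x\in\Omega:\|x-\varphi(t)\|\le\delta\text{ for some }t\in I\}$$

is bounded and has distance at least $\delta$ from $S$. Hence $0<m\le\|F\|\le M$ on $K$. Let $R_0,C_0$ be given by Lemma 3.4. Put $R_k=\Lambda/\gamma_k$, where $\Lambda\ge R_0$ will be fixed below.

Start at $x_0=\varphi(0)$. Write $t_k=\sum_{i<k}\tau_i$, $\varphi_k=\varphi(t_k)$ and $e_k=x_k-\varphi_k$. We construct the run inductively so that

$$t_k\in I,\qquad\|e_k\|\le\delta. \tag{3.7}$$

Assume (3.7) up to the index $k$. Then $x_k,\varphi_k\in K$. Since $n\ge2$, there is a unit vector $u_k$ orthogonal to $F_k$. We choose its sign so that

$$\langle F(\varphi_k),u_k\rangle\ge0. \tag{3.8}$$

Let $\bar d_k=-F_k+R_ku_k$, and let $d_k$ be the multiple of $\bar d_k$ provided by Lemma 3.4. It satisfies (1.2) with $\Gamma=1$. Write $z_k=x_k+\xi_k\bar d_k$. Using $\langle F(z_k),x_k-z_k\rangle>0$, then monotonicity, and then (3.8), we obtain

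$$\begin{aligned}\langle F(z_k),e_k\rangle&\ge\langle F(z_k),z_k-\varphi_k\rangle\ge\langle F(\varphi_k),z_k-\varphi_k\rangle\\&=\langle F(\varphi_k),e_k\rangle+\xi_k\langle F(\varphi_k),\bar d_k\rangle\ge\langle F(\varphi_k),e_k\rangle-M^2\xi_k.\end{aligned}$$

Insert this in (3.5) with $v=F(z_k)$. Since $\xi_k,\tau_k\le C_0\gamma_k^2/\Lambda^2$, we get

$$\|e_{k+1}\|^2\le\|e_k\|^2+2M^2\tau_k\xi_k+C\tau_k^2\le\|e_k\|^2+C_1\frac{\gamma_k^4}{\Lambda^4},\qquad t_{k+1}\le t_k+C_0\frac{\gamma_k^2}{\Lambda^2},$$

where $C_1$ depends neither on $k$ nor on $\Lambda$.

Fix $\Lambda$ so large that $C_1\Lambda^{-4}\sum\gamma_k^4\le\delta^2$. In the damped case, also require $C_0\Lambda^{-2}\sum\gamma_k^2\le T$. Since $e_0=0$ and $t_0=0$, summation gives (3.7) for $k+1$.

Thus the run stays in $K$ and fails. On the other hand,

$$\cos\theta_k=\frac{\|F_k\|}{\sqrt{\|F_k\|^2+R_k^2}}\ge\frac{m}{M+\Lambda}\gamma_k.$$

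So $\{\gamma_k\}$ is not sufficient. ∎

**Remark 3.1.** Every run satisfies $\cos\theta_k\ge\Gamma\|F_k\|/\|d_k\|$, and the run just constructed satisfies $\|d_k\|\le C\|F_k\|/\gamma_k$. Hence, under the hypotheses of Theorem 3.2, condition (1.2) together with $\|d_k\|/\|F_k\|=O(k^a)$, $a\ge0$, guarantees success if and only if $a\le1/p$. In particular, (1.2) alone is not enough for any of these problems.

The following criteria help to determine $p$. Part (i) is a standard Lyapunov argument. Part (ii) is essentially a consequence of the structure theory in [18], and we include a direct proof.

**Proposition 3.1.** *Let Assumptions 3.1–3.3 hold.*

*(i) Suppose that for each $x\in\Omega\setminus S$ there is $x^*\in S$ with $\langle F(x),x-x^*\rangle>0$. Then the problem is damped. This covers strictly monotone maps and gradients of convex functions.*

*(ii) Let $F$ be monotone and $\Omega=\mathbb R^n$. The problem is undamped if and only if $F$ is a rotation field on some disk. That is, there are $\bar x$, orthonormal vectors $u_1,u_2$ and $\omega,\varepsilon>0$ such that*

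$$F(\bar x+s_1u_1+s_2u_2)=\omega(s_1u_2-s_2u_1)\qquad\text{whenever }s_1^2+s_2^2\le\varepsilon^2.$$

**Proof.** (i) By (3.2), the function $\langle F(\varphi(t)),\varphi(t)-x^*\rangle$ is nonnegative and integrable for each $x^*\in S$. It is Lipschitz in $t$, so it tends to zero. Hence every cluster point of $\varphi$ lies in $S$.

(ii) Such a disk contains nonconstant periodic trajectories, so the problem is undamped.

Conversely, let $\varphi$ stay away from $S$, and let $\psi$ be the trajectory starting at a cluster point of $\varphi$. By monotonicity, $\|\varphi(t+s)-\varphi(t)\|$ is nonincreasing in $t$ for each $s\ge0$. Therefore $\|\psi(t+s)-\psi(t)\|$ is constant in $t$. Differentiating gives

$$\langle F(v)-F(v'),v-v'\rangle=0\qquad\text{for all }v,v'\in O:=\psi([0,\infty)). \tag{3.9}$$

By Lemma 3.3, $F$ is affine on the closed convex hull $Q$ of $O$. Let $\bar x\in Q$ be a cluster point of the time averages of $\psi$. The time averages of $F(\psi)=-\psi'$ tend to zero, so $F(\bar x)=0$.

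Thus $F(x)=A(x-\bar x)$ on $Q$, where $A$ is linear on $W=\operatorname{span}(O-\bar x)=\operatorname{span}(O-\psi(0))$. Since $\psi'(t)\in W$, the map $A$ sends $W$ into itself. By (3.9) and polarization, it is skew-symmetric. We can therefore write

$$\psi(t)=\bar x+\sum_j\exp(-tA)v_j,\qquad A^2v_j=-\omega_j^2v_j,$$

with distinct $\omega_j>0$. There is no term of frequency zero, by the choice of $\bar x$. As $F(\psi(0))\ne0$, we may assume $v_1\neq0$.

For each $s$, the time averages of $\psi(t)$ with the nonnegative weight $1+\cos\omega_1(t-s)$ converge to $\bar x+\frac12\exp(-sA)v_1$. These points form a circle in $Q$, so $Q$ contains the disk that it bounds. Take $u_1=v_1/\|v_1\|$, $u_2=Au_1/\omega_1$ and $\omega=\omega_1$. ∎

In particular, a solvable unconstrained monotone affine equation is undamped exactly when its matrix has a nonzero purely imaginary eigenvalue.

## 4. Examples

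The results above concern infinite tails of the iteration, so we treat the examples analytically. The first shows that the constraint can change the exponent.

**Problem 4.1.** Let $F(s,t)=(-t,\ s+t)$ on $\mathbb R^2$.

This map is monotone and its matrix has eigenvalues $(1\pm i\sqrt3)/2$. Thus $p=2$ for $\Omega=\mathbb R^2$. For $\Omega=\mathbb R^2_+$, the constant curve $\varphi\equiv(1,0)$ satisfies (3.1) although $F(1,0)\ne0$. Thus $p=4$.

The second example shows that no other line search can lower the exponent 4 for all monotone problems.

**Problem 4.2.** Let $F(s,t,u)=(t,-s,u)$ and $\Omega=\mathbb R\times\{0\}\times\{0\}$.

Here $F$ is monotone and $S=\{0\}$. At $x_k=(s_k,0,0)$ take $d_k=s_k(0,1,R_k)$ with $R_k=2/\gamma_k$. Then (1.2) holds with $\Gamma=1$, and $\cos\theta_k\ge\gamma_k/3$.

Replace Step 4 by *any* rule that gives $\alpha_k>0$ and $F(z_k)^Td_k<0$. Since $F(z_k)=s_k(\alpha_k,-1,\alpha_kR_k)$, this forces $\alpha_k<R_k^{-2}$. Step 5 gives

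$$s_{k+1}=(1-\tau_k\alpha_k)s_k,\qquad0<\tau_k=\frac{\alpha_k(1-\alpha_kR_k^2)}{1+\alpha_k^2+\alpha_k^2R_k^2}\le\alpha_k.$$

Thus $|s_{k+1}|\ge(1-\gamma_k^4/16)|s_k|$. If $\sum\gamma_k^4<\infty$, the run fails from every $s_0\ne0$.

The last example shows that monotonicity cannot be replaced by Assumption 3.3 in Theorem 3.2.

**Problem 4.3.** Identify $\mathbb R^2$ with $\mathbb C$ and take $\Omega=\mathbb C$. For $\kappa>1$ let

$$F(x)=\big(i+g(|x|)\big)x,\qquad g(r)=\min\Big\{1,\Big(\frac{|r-1|}{\rho\ell}\Big)^{\kappa}\Big\},\qquad\ell=\min\Big\{\frac12,\frac1{4\sigma}\Big\}.$$

The function $g$ is Lipschitz and is constant outside a bounded set, so $F$ is Lipschitz. Moreover $S=\{0\}$ and $\langle F(x),x\rangle=g(|x|)|x|^2\ge0$. Hence Assumptions 3.1–3.3 hold. Put

$$\mu=\min\{\kappa,2\},\qquad p=2+\mu\Big(1-\frac1\kappa\Big)=\begin{cases}1+\kappa,&1<\kappa\le2,\\4-2/\kappa,&\kappa\ge2.\end{cases}$$

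As $\kappa$ varies, $p$ takes every value in $(2,4)$.

**Theorem 4.1.** *Let $a\ge0$. For Problem 4.3, the sequence $\gamma_k=(k+1)^{-a}$ is sufficient if and only if $a<1/p$.*

**Proof.** Write $s_k=|x_k|-1$. Here (3.3) reads

$$|x_k|^2-|x_{k+1}|^2=h_k^2+2\tau_kg(|z_k|)|z_k|^2. \tag{4.1}$$

A direct calculation shows that

$$a(2+\mu)-1\ge\frac{1-2a}{\kappa-1}\quad\Longleftrightarrow\quad a\ge\frac1p, \tag{4.2}$$

with equality on the left when $a=1/p$.

(i) Let $a<1/p$, and suppose that a run with $\cos\theta_k\ge c(k+1)^{-a}$ fails. Then $|x_k|$ decreases strictly to a positive limit, and $|z_k|$ has the same limit. Since $a<1/2$, (3.4) gives $\sum\tau_k=\infty$. By (4.1), $g$ vanishes at the limit. Hence $s_k>0$ and $s_k\to0$.

We claim that the directions eventually point outward. Put

$$\zeta_k=\frac{d_k/|d_k|}{x_k/|x_k|}.$$

By Lemma 3.1, $\cos\theta_k\to0$. Also $F_k/x_k\to i$. So the only possible cluster points of $\{\zeta_k\}$ are $\pm1$.

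Suppose that $\zeta_k\to-1$ along a subsequence. We have $|d_k|\ge\Gamma|F_k|/\cos\theta_k\to\infty$ and $r_k\to0$. So for large $k$ some rejected trial point lies at a distance $q_k\in(\rho\ell,\ell]$ from $x_k$. This point is nonzero, so it violates (2.2). Pass to a subsequence with $q_k\to q\in[\rho\ell,\ell]$, and use the rotational symmetry of $F$ to place $x_k$ on the positive real axis. The trial points then tend to $1-q$, where $F(1-q)=(1+i)(1-q)$. Dividing the violated inequality by $|d_k|$ and taking limits gives

$$\tfrac12\le1-q\le\sigma q\big(\sqrt2(1-q)\big)^\nu\le\tfrac{\sqrt2}4,$$

which is false. Hence $\zeta_k\to1$.

For large $k$ it follows that $|z_k|-1\ge s_k+r_k/2$, and so $g(|z_k|)\ge(s_k+r_k/2)^\kappa$. By (4.1) and (3.4),

$$s_k-s_{k+1}\ge cr_k^2(r_k^\mu+s_k^\kappa)\ge c\big(k^{-a(2+\mu)}+k^{-2a}s_k^\kappa\big). \tag{4.3}$$

Keeping the first term and summing the tail shows that $a(2+\mu)>1$ and

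$$s_k\ge ck^{-(a(2+\mu)-1)}.$$

Keeping the second term and using the convexity of $s^{1-\kappa}$ gives

$$s_{k+1}^{1-\kappa}-s_k^{1-\kappa}\ge(\kappa-1)s_k^{-\kappa}(s_k-s_{k+1})\ge ck^{-2a}.$$

Hence $s_k\le Ck^{-(1-2a)/(\kappa-1)}$. By (4.2), the two bounds on $s_k$ imply $a\ge1/p$, a contradiction.

(ii) It is enough to construct a failing run for $a=1/p$, since the same run serves for every larger $a$. Take $|x_0|=2$ and

$$d_k=-(1+iR_k)F_k,\qquad R_k=\Lambda(k+1)^a,\qquad\Lambda\ge1.$$

Then $\langle F_k,d_k\rangle=-|F_k|^2$ and $\cos\theta_k=(1+R_k^2)^{-1/2}\ge(k+1)^{-a}/(2\Lambda)$.

Suppose that $0<s_k\le1$. We have $\langle x_k,d_k\rangle=(R_k-g(|x_k|))|x_k|^2\ge0$. Thus $|z_k|\ge|x_k|$, $g(|z_k|)\ge g(|x_k|)$ and $|F(z_k)|\ge|F_k|\ge1$. Also

$$\langle F(z_k),d_k\rangle=\langle ix_k,d_k\rangle+g(|z_k|)\big(\langle x_k,d_k\rangle+\alpha_k|d_k|^2\big)\ge\langle F_k,d_k\rangle=-|F_k|^2.$$

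From (2.2), the definition of $\tau_k$ and $|F_k|\le3$, we obtain

$$\tau_k\le\alpha_k\le\frac1{\sigma(1+R_k^2)},\qquad r_k\le\frac3{\sigma R_k}.$$

Since $g(|z_k|)\le C(s_k+r_k)^\kappa$, identity (4.1) yields

$$s_{k+1}\ge\Phi_k(s_k),\qquad\Phi_k(s):=s-C_2R_k^{-2}(R_k^{-\mu}+s^\kappa),$$

where $C_2$ depends neither on $k$ nor on $\Lambda$.

Let $b=a(2+\mu)-1=(1-2a)/(\kappa-1)>0$. Choose $\Lambda$ with $\Lambda^2\ge\kappa C_2$ and $2C_2\Lambda^{-2}\le b\,2^{-b-1}$. Then $\Phi_k$ is nondecreasing on $[0,1]$. Since $a(2+\mu)=2a+b\kappa=b+1$,

$$\begin{aligned}\Phi_k\big((k+1)^{-b}\big)&\ge(k+1)^{-b}-2C_2\Lambda^{-2}(k+1)^{-b-1}\\&\ge(k+1)^{-b}-b(k+2)^{-b-1}\ge(k+2)^{-b}.\end{aligned}$$

We have $s_0=1$, and $\{s_k\}$ is decreasing. By induction, $(k+1)^{-b}\le s_k\le1$ for all $k$. Hence $|x_k|>1$ for all $k$, and the run fails. ∎

## 5. Conclusion

We determined the angle condition that the backtracking projection scheme needs in addition to sufficient descent. For each solvable Lipschitz monotone problem with $n\ge2$ and $S\ne\Omega$, the sharp condition is the divergence of a sum of squares or of a sum of fourth powers, according to whether the projected flow is damped. The fourth-power condition remains sufficient under the weaker assumption of [5]. In that class, however, every exponent in $(2,4)$ occurs as a threshold for power-law bounds.

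The failing runs use specially chosen directions. They mark the limit of any convergence proof based only on descent and angle bounds, and a particular CG formula may still converge for other reasons.
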